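# Scheduling a sequence of tasks with piecewise polynomial completion costs and convex idle costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dynamic programming finds optimal execution times for sequenced tasks in polynomial time when the data are piecewise linear and the idle costs are convex. We consider piecewise polynomial data of arbitrary degree. Completion costs may be nonconvex and discontinuous, idle costs are convex, and the start time of a task is a continuous nondecreasing function of its completion time. For $n$ tasks forming a sequence or a tree, and an input of $N$ bits with polynomials written densely, we compute in time $(N+L)^{O(\log n)}$ a schedule that is optimal and feasible up to $2^{-L}$. The execution windows compatible with a cost bound are approximated in the same time. Under the Exponential Time Hypothesis the exponent cannot be lowered to $o(\log n)$, even for a sequence of unit tasks with piecewise quadratic costs.

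*Subject:* Production/scheduling: deterministic; timing; irregular criterion. Dynamic programming: approximation of value functions. Computational complexity.

## 1 Introduction

Methods for just-in-time scheduling usually separate two decisions. An outer search chooses the order of the tasks, and a timing algorithm finds the best execution times for that order [18]. The timing algorithm is called many times, so its running time should not be proportional to the length of the horizon.

Efficient timing algorithms are known for earliness-tardiness costs [8] and other convex costs [5]. Arbitrary costs can be handled by a minimum cut if they are listed for every time unit [14]. Sourd [16] removed this dependence on the horizon for sequences and trees with piecewise linear data. His dynamic program allows nonconvex completion costs and time-dependent durations, and it is polynomial when each idle cost is linear on an interval. Hashimoto et al. [11] treat convex piecewise linear costs between consecutive tasks.

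However, a quadratic loss, an energy cost or a varying work rate is not piecewise linear. Sourd's recurrence remains valid for such data, but the value functions become algebraic functions whose degree can be exponential in $n$. Discretization gives accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$ and in the magnitude of the data (see [3] for a general result), which brings the horizon back. Kolmogorov, Pock and Rolínek [13] note that piecewise quadratic costs can be propagated exactly in a related model, with a possibly exponential number of segments. Del Pia and Khajavirad [6] minimize a quadratic polynomial over a box in strongly polynomial time when its interaction graph is a tree, and show that degree four is strongly NP-hard on a path. We know of no earlier bound for the nonconvex timing problem with polynomial data that is subexponential in both $n$ and $\log(1/\varepsilon)$.

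In this paper we determine the complexity of this problem for piecewise polynomial data, convex idle costs and continuous nondecreasing start functions. On a sequence or a tree, accuracy $2^{-L}$ in the cost and in the constraints is reached in time $(N+L)^{O(\log n)}$ (Theorem 8). The exponent is optimal under the Exponential Time Hypothesis (Theorem 11). The algorithm is Sourd's recurrence with a compression after each step, a device familiar from approximation schemes [10]. The main work is to prove that the value functions can be compressed to exponential accuracy, however many stages have been composed (Theorem 2).

The proof starts from the classical fact that optimal schedules move monotonically with their end points [1, 17]. We cover them by holomorphic charts in the spirit of Yomdin [20] and Binyamini and Novikov [4]. The bounds in those papers are for a fixed dimension, whereas ours is $n$. The new point is that, along a monotone family, the numbers of charts of two consecutive blocks add up instead of multiplying, up to a polynomial factor. One step adapts Yomdin's estimate of near-critical values [19]. A similar balance gives the $n^{\Theta(\log n)}$ bound for time-dependent shortest paths [7].

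Section 2 defines the problem. Section 3 bounds the size of the value functions and gives the algorithm. Section 4 applies it to filtering, and Section 5 proves the lower bound.

## 2 Problem description

### 2.1 Problem definition

The tasks $T_1,\dots,T_n$, $n\ge2$, are the vertices of a precedence graph with arc set $E$, which is a tree when directions are ignored. A sequence is the case of a directed path. There is no resource constraint. A schedule is a vector $C\in[0,H]^n$ of completion times, where $H$ is a positive integer, and $T_j$ starts at $S_j(C_j)$. The cost to be minimized is

$$\Phi(C)=\sum_i f_i(C_i)+\sum_{(i,j)\in E}w_{ij}\bigl(S_j(C_j)-C_i\bigr).\tag{1}$$

Each function is given by a nonempty list of *segments*. A segment is a closed bounded rational interval with a rational polynomial, all of whose coefficients are listed. The total binary length of the input is $N$.

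- The completion cost $f_i(t)$ is the least value of a segment containing $t$, and is $\infty$ if there is none.
- The idle cost $w_{ij}$ is convex and continuous on an interval of $[0,\infty)$, and is $\infty$ elsewhere.
- The start function $S_j$ is continuous and nondecreasing on $[0,H]$. We extend it by constants.

Some restriction on the idle costs is needed. With $w_{i,i+1}(z)=\min(z,a_i-z)$ on $[0,a_i]$ and fixed first and last completion times, the problem contains Subset Sum.

### 2.2 Accuracy and penalties

Even the earliest completion times of a sequence can have exponential algebraic degree, so we allow a tolerance $\varepsilon=2^{-L}$. Let $\Phi^\varepsilon$ be obtained from (1) by replacing each cost function $g$ by $t\mapsto\min_{|t'-t|\le\varepsilon}g(t')$. A schedule is *$\varepsilon$-optimal* if $\Phi^\varepsilon(C)\le\min\Phi+\varepsilon$. When the instance is feasible, such a schedule violates each time window and each precedence constraint by at most $\varepsilon$.

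Let $B=2^{N^{O(1)}}$ be an integer bounding the absolute values and slopes of all segments, and let $\Lambda=(4nB+1)/\varepsilon$. Replace each cost function $g$ by

$$\hat g(t)=\min_{t'}\bigl(g(t')+\Lambda|t-t'|\bigr),$$

and call the resulting total cost $\hat\Phi$. The function $\hat g$ is the lower envelope of the segments of $g$, each extended with slopes $\pm\Lambda$. It is $\Lambda$-Lipschitz, has $N^{O(1)}$ segments, and is convex if $g$ is.

**Lemma 1.** *We have $\hat\Phi\le\Phi$. If $\hat\Phi(C)\le2nB+1$, then $\Phi^\varepsilon(C)\le\hat\Phi(C)$.*

*Proof.* The first claim is clear. There are fewer than $2n$ terms, each at least $-B+\Lambda|t-t'|$, where $t'$ attains the minimum above. Hence $|t-t'|\le\varepsilon$ in every term. □

It is therefore enough to minimize $\hat\Phi$ within $\varepsilon$.

## 3 Solving the problem by dynamic programming

### 3.1 Recursive relationship

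Root the tree at any task $T_\rho$. If $T_i$ is a child of $T_k$, let $h_i(x,y)$ be the penalized idle cost of the arc between them when $C_i=x$ and $C_k=y$. It has the form $\hat w(S(y)-x)$ or $\hat w(S(x)-y)$. Sourd's recurrence reads

$$\Sigma_k=\hat f_k+\sum_{i\text{ child of }k}M_i,\qquad M_i(t)=\min_{x\in[0,H]}\bigl(\Sigma_i(x)+h_i(x,t)\bigr).\tag{2}$$

Each $M_i$ is $\Lambda^2$-Lipschitz, and $\Sigma_\rho(t)$ is the minimum of $\hat\Phi$ subject to $C_\rho=t$.

**Theorem 2.** *Let $0<\eta<1$ and $\nu=N+L+\log_2(1/\eta)$. On $[0,H]$, every $M_i$ is within $\eta$ of a piecewise polynomial function with $\nu^{O(\log n)}$ segments of degree $\nu^{O(1)}$.*

From now on a quantity is *polynomial* if it is $\nu^{O(1)}$. All implied constants are absolute. Let $X=2^{\nu^{O(1)}}$ bound $n$, $H$, $\Lambda$, the $|S_j|$, the end points of the input segments, and the sum of the absolute values of the terms of $\hat\Phi$. Put $\theta=\eta/n$ and $D=N+\lceil c\log(X/\theta)\rceil$ for a large constant $c$. The theorem follows from a statement about paths.

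**Proposition 3.** *There is a polynomial quantity $R\ge2$ with the following property. Let $h_1,\dots,h_q$ be the idle costs along a path. Let $\phi_1,\dots,\phi_q$ be $n\Lambda^2$-Lipschitz functions on $[0,H]$, bounded by $X$. Suppose that $\phi_k$ is within $e_k$ of a function with $m_k$ segments of degree at most $D$, where $\sum e_k\le1$. Put $m_0=1$, and take a binary tree whose leaves are $0,\dots,q$ in this order, at depths $d_k\le\log_2n+3$. Then*

$$M(t)=\min\Bigl\{\sum_{k=1}^q\bigl(\phi_k(x_k)+h_k(x_k,x_{k+1})\bigr):x_1,\dots,x_q\in[0,H],\ x_{q+1}=t\Bigr\}$$

*is within $\theta+\sum e_k$ of a function with at most $\sum_{k=0}^q m_kR^{d_k+1}$ segments of degree at most $D$.*

*Proof of Theorem 2.* Enlarge $R$ so that each $\hat f_k$ has at most $R$ segments. Let $n_i$ be the size of the subtree of $T_i$. We show by induction that $M_i$ is within $n_i\theta$ of a function with at most $n_iR^{6+5\log_2n_i}$ segments of degree at most $D$.

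Follow the heavy path [15] from $T_i$, moving each time to a child with largest subtree. Number its tasks $1,\dots,q$ from the bottom. Let $\phi_k$ be the sum of $\hat f_k$ and the $M_j$ of the children of task $k$ that are off the path. Then $M=M_i$.

Give leaf $k$ the weight $\sigma_k=1+\sum n_j$, summed over these children, and put $\sigma_0=1$. For any positive weights there is an ordered binary tree with $d_k\le\log_2(\sum_l\sigma_l/\sigma_k)+2$ [9]. Thus $d_k+1\le\log_2(n_i/\sigma_k)+4$.

A child $j$ off the path has $n_j\le n_i/2$, so its leaf satisfies $d_k+1\le5\log_2(n_i/n_j)$. It therefore contributes at most $n_jR^{6+5\log_2n_i}$ segments. Leaf $0$ and the $\hat f_k$ contribute at most $qR^{6+\log_2n_i}$. Since $q+\sum n_j=n_i$, both the count and the error bound follow. □

The next four subsections prove Proposition 3.

### 3.2 An ordered family of optimal schedules

We first make the data analytic. This is needed only in the proof, not in the algorithm. Let $\delta$ be the reciprocal of an integer, with $\delta\approx\theta/X^{c'}$ for a large constant $c'$. Let $\gamma$ be the Gaussian density with standard deviation $\delta$.

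Extend $\phi_k$ outside $[0,H]$ with outward slopes $3\Lambda^2$. The constraints $x_k\in[0,H]$ can then be dropped, since moving $x_k$ towards $[0,H]$ lowers the cost. Let $\psi_k$ be the approximation of $\phi_k$, extended by the same affine functions. Replace its segments shorter than $\delta$ by constants. All its coefficients are then bounded by $2^{\nu^{O(1)}}$. Now make the substitutions

$$\phi_k\leftarrow\psi_k*\gamma,\qquad w\leftarrow\hat w*\gamma+\delta z^2,\qquad S\leftarrow S*\gamma+\delta x.$$

Add a variable $x_0$ with cost $h_0(x_0,x_1)=\delta(x_1-x_0)^2$, and let $\tilde M(t)$ be the new minimum subject to $x_0=x_{q+1}=t$.

Comparison with $x_1=\dots=x_q=0$ shows that all minimizers have coordinates bounded by $X^{O(1)}$. Hence $\tilde M$ is $X^{O(1)}$-Lipschitz on $[0,H]$, and

$$|\tilde M-M|\le\textstyle\sum e_k+\delta X^{O(1)}\le\sum e_k+\theta/2.\tag{3}$$

The exponents here do not depend on $c'$. Since $w''\ge2\delta$ and $S'\ge\delta$, we also have

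$$\partial_1\partial_2h_k\le-2\delta^2.\tag{4}$$

Let $\mathbb D$ be the open unit disc of $\mathbb C$. In what follows $P$ is a sufficiently large polynomial quantity and $r$ is a small number with $1/r$ polynomial.

**Lemma 4.** *Let $g$ be one of the smoothed functions, obtained from a function with $m$ segments. The range $|x|\le X^{O(1)}$ is covered by $m\nu^{O(1)}$ intervals $\alpha+\lambda[-r,r]$ with $2^{-P}\le\lambda\le2^P$, such that $g,g',g''$ are holomorphic and bounded by $2^P$ on $\alpha+\lambda\mathbb D$.*

*Proof.* Count $0$ as a breakpoint. Let $x$ be at distance $d$ from the nearest breakpoint, and let $\pi$ be the polynomial of its segment. The polynomial $\pi*\gamma$ has coefficients bounded by $2^{\nu^{O(1)}}$. The original function minus $\pi$ is supported on $|y-x|\ge d$. For such $y$ and for $|z-x|\le\max(\delta,d)/4$,

$$|\gamma(z-y)|\le\delta^{-1}\exp\bigl(-(\operatorname{Re}z-y)^2/4\delta^2\bigr).$$

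So $|g|\le2^{\nu^{O(1)}}$ on this disc. Cauchy's estimates bound the derivatives on the disc of half the radius. Bisect the range until every interval has length at most $r\max(\delta,d)/8$, with $d$ measured at its midpoint. At each of polynomially many scales, $O(m/r)$ intervals are bisected. □

An *orbit* on a block $[a,b]$ is a real sequence $x_a,\dots,x_b$ at which

$$W=\sum_{a\le k<b}h_k(x_k,x_{k+1})+\sum_{a<k<b}\phi_k(x_k)$$

is stationary in the interior variables. Its end momenta are $p_a=-\partial_1h_a(x_a,x_{a+1})$ and $p_b=\partial_2h_{b-1}(x_{b-1},x_b)$. By (4), either pair $(x_a,p_a)$ or $(x_b,p_b)$ determines the orbit, and does so smoothly. Along any smooth family of orbits,

$$dW=p_b\,dx_b-p_a\,dx_a,\qquad\text{hence}\qquad dx_a\wedge dp_a=dx_b\wedge dp_b.\tag{5}$$

For each $t\in\delta\mathbb Z\cap[0,H]$, choose a minimizer $x(t)$ defining $\tilde M(t)$. By (4) the cost is submodular. So for $t<t'$, the componentwise maximum of minimizers for $t$ and $t'$ is a minimizer for $t'$. We can therefore choose $x(t)$ nondecreasing in $t$. Call this finite ordered family of orbits $\mathcal F$.

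Let $\Delta_k\ge0$ be the differences between two members of $\mathcal F$. Subtracting their stationarity equations gives

$$a_k\Delta_{k-1}+b_k\Delta_{k+1}=c_k\Delta_k,\qquad a_k,b_k\ge2\delta^2,\quad|c_k|\le2^{\nu^{O(1)}}.$$

Since $\Delta_{q+1}\ge\delta$, we obtain, for a polynomial $P$:

$$\text{every coordinate increases by at least }2^{-P}\text{ from one member of }\mathcal F\text{ to the next.}\tag{6}$$

*Cutting* an ordered family means splitting it into *runs* of consecutive members.

### 3.3 Charts

A holomorphic function is *steady* if $|g(z)-g(z')|\le|g(z')|/100$ for all $z,z'$ in its domain. For a gradient we use the maximum norm. We identify a two-form on $\mathbb D^2$ with its coefficient of $du\wedge dv$.

A *chart* for $[a,b]$, with parameter $P$, is a holomorphic map $(u,v)\mapsto(x_a,p_a,x_b,p_b)$ on $\mathbb D^2$ with the following properties.

- It is bounded by $2^P$, and its value at each real point is the end data of an orbit.
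- The forms $\omega=dx_a\wedge dp_a=dx_b\wedge dp_b$ and $\tau=dx_a\wedge dx_b$ are steady, have modulus at least $2^{-P}$, and have the same sign at real points.

The chart is *based at* $e\in\{a,b\}$ if $x_e=\alpha+\lambda u$ with $\lambda>0$. It *covers*, with radius $r$, the orbits that come from $[-r,r]^2$.

**Lemma 5.** *Let $g$ be holomorphic with $|g|\le2^P$ for $|u|<3/4$. Then $[-r,r]$ is a union of $(P/r)^{O(1)}$ intervals $I$ of length at least $2^{-O(P)}$ with the following property. On $I^*=\{u\in\mathbb C:\operatorname{dist}(u,I)\le|I|/8r\}$, either $|g|\le2^{-P}$, or $g$ is steady with $1/1000$ in place of $1/100$.*

*Proof.* Every $I^*$ lies in $|u|\le1/2$, so we may assume that $|g|>2^{-P}$ somewhere in that disc. By Jensen's formula, the multiset $Z$ of zeros in $|u|<0.7$ has size $O(P)$. The quotient $g_1=g/\prod_{\zeta\in Z}(u-\zeta)$ is at most $2^{O(P)}$ in modulus, and at least $2^{-O(P)}$ at one point of $|u|\le1/2$. Harnack's inequality, applied to $O(P)-\log|g_1|$, gives $|g_1'/g_1|=O(P)$ on $|u|\le1/2$. Thus

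$$|g'/g|\le O(P)/\min\bigl(1,\operatorname{dist}(u,Z)\bigr).$$

Bisect until $|I|<2^{-5P}$ or $|I|\le c_0r\min(1,\operatorname{dist}(I,Z))/P$, for a small constant $c_0$. At each of $O(P)$ scales, $O(P^2/r)$ intervals are bisected. In the second case $g$ is steady as required. In the first it varies by $O(2^{-3P})$ on $I^*$, so one of the two alternatives holds. □

We use four elementary operations. Each multiplies $r$ and $P$ by at most a constant, and we keep $r$ below a small absolute constant.

*Shrinking.* If $|g|=O(|g(0)|)$ near the origin, on a bidisc of fixed radius, then the Schwarz lemma makes $g$ steady after the substitution $(u,v)\to(c_0u,c_0v)$. This applies to products and quotients of boundedly many steady functions.

*Solving.* Suppose that $F_v$ is steady, and let $J=|F_v(0,0)|$. Then $v\mapsto F(u,v)$ is injective and takes every value within $J/2$ of $F(u,0)$. The solution $v$ depends holomorphically on the data, and is real when they are real.

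*Changing a variable.* Suppose that $\nabla T$ is steady and that one component of $\nabla T(0)$ has modulus at least $|\nabla T(0)|/3$. By shrinking and solving, the corresponding variable can be replaced by an increasing affine function of $T$. The Jacobian is steady. In particular, a chart on which $\nabla x_e$ is steady can be based at $e$.

*Fitting.* Suppose that $x_k=\alpha+\lambda u$, and that a run with at least two members has $u$-range $[u_0,u_0+\ell]\subset[-r,r]$. Substitute $u_0+(\ell/8r)u$ for $u$. The range becomes exactly $[0,8r]$, and by (6) the scale factor is at least $2^{-O(P)}$. By Lemma 5, after polynomially many cuts and a fit, a given function of $u$ bounded by $2^{O(P)}$ is steady or *negligible*. Here negligible means below any prescribed threshold $2^{-O(P)}$.

The next lemma is what keeps $\tau$ away from zero.

**Lemma 6.** *Let $G(u,y)$ be holomorphic on $\mathbb D^2$ and real at real points, with $|G|\le2^P$ and $|G_y+1|\le1/100$. Consider a sequence of points in $[-r,r]^2$ along which each of $u$, $y$ and $G$ increases by at least $2^{-P}$ at every step. It can be cut into $(P/r)^{O(1)}$ runs with the following property. If a run has first point $(u_0,y_0)$ and ranges of lengths $\ell,\ell'>0$, then on the bidisc*

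$$|u-u_0|<\ell/8r,\qquad|y-y_0|<\ell'/8r$$

*the function $G_u$ is steady, has modulus at least $2^{-P}$, and is positive at real points.*

*Proof.* Call $G+y$ the *level* of a point, and put $\kappa=1000/r$. For $\Delta\ge2^{-P}$, call a point of the sequence *$\Delta$-flat* if $|G_u|\le\kappa\Delta$ there. We claim that the levels of the $\Delta$-flat points lie in $(P/r)^{O(1)}$ intervals of length $\Delta$.

Let $\pi$ be a Taylor polynomial of $G_u$, of degree $O(P)$ and with error at most $2^{-P}$ on $[-\frac12,\frac12]^2$. The subset $Y$ of this square where $|\pi|\le2\kappa\Delta$ contains the flat points, and $|G_u|\le3\kappa\Delta$ on $Y$. A cylindrical decomposition over the $y$-axis [2] splits $Y$ into $P^{O(1)}$ cells.

Two points of a cell are joined in $Y$ by a path that moves at constant $y$ to a boundary graph, follows this graph, and moves at constant $y$ again. Along the path $y$ is monotone. The total variation of $u$ is $O(P)$, because the graph meets all but finitely many lines $u=\text{const}$ at most $O(P)$ times. Integrating $dG$ between two members of the sequence in the same cell gives

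$$G_2-G_1\le O(P\kappa\Delta)-0.99\,(y_2-y_1).$$

Both increments are nonnegative, so the two levels differ by $O(P\kappa\Delta)$. This proves the claim.

Start with an interval of length $2^{P+3}$ containing all levels. Bisect any interval of length $\Delta$ that contains the levels of at least two points, one of which is $\Delta$-flat. Only $O(P)$ scales occur, so by the claim we obtain $(P/r)^{O(1)}$ runs.

Consider such a run with at least two points and level interval of length $\Delta$. It has $|G_u|>\kappa\Delta$ at all its points, and its $y$-range has length at most $\Delta$. Fix $y^*$ in this range, and cut the run again by Lemma 5 applied to $g=G_u(\cdot,y^*)$.

Cauchy's estimate gives $|G_{uy}|\le1$ on $(\frac12\mathbb D)^2$. On the bidisc of each new run we therefore have $|G_u-g|\le\Delta/r=\kappa\Delta/1000$. It follows that $|g|\ge0.999\kappa\Delta$ at its first point, so the second alternative of Lemma 5 holds. Hence $G_u$ is steady and large enough. It is positive because $G$ and $y$ increase along the run while $G_y<0$. □

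### 3.4 Merging two blocks

A *$(\beta,K,r,P)$-cover* of $[a,b]$ is a cutting of $\mathcal F$ into at most $\beta$ runs with the following property. Each run with at least two members, restricted to $[a,b]$, is covered with radius $r$ by $K$ charts based at $a$, and also by $K$ charts based at $b$. All these charts have parameter $P$. Further cuts preserve this property, and a run with one member needs no chart.

**Lemma 7.** *(i) Each block $[k,k+1]$ has a $(1,K,O(r),O(P))$-cover with $K$ polynomial.*

*(ii) Suppose that $[a,k]$ and $[k,b]$ have $(\beta_1,K_1,r,P)$- and $(\beta_2,K_2,r,P)$-covers, with $K_1,K_2$ polynomial. Then $[a,b]$ has a*

$$\bigl((\beta_1+\beta_2+m_k)\,\nu^{O(1)},\ K_1+K_2,\ O(r),\ O(P)\bigr)\text{-cover}.$$

*Proof of (i).* Reversing the block and negating the momenta preserves the definitions, so assume that $h_k(x,y)=w(S(y)-x)$. In the coordinates $y$ and $z=S(y)-x$,

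$$x_k=S(y)-z,\quad p_k=w'(z),\quad p_{k+1}=w'(z)S'(y),$$
$$\tau=dy\wedge dz,\qquad\omega=w''(z)S'(y)\,dy\wedge dz.$$

By Lemmas 4 and 5, the ranges of $y$ and $z$ are covered by the central parts of polynomially many discs on which these functions are bounded and $S'$ and $w''$ are steady. These two functions cannot be negligible, since they are at least $\delta$ on the real line. After shrinking, the products of these discs are charts. Both $\nabla x_k$ and $\nabla x_{k+1}$ are steady on them, so they can be based at either end.

*Proof of (ii). Step 1: gluing.* Take the common refinement of the two cuttings. Cut further at the ends of the intervals that Lemma 4 provides for $\phi_k$. It remains to make polynomially many cuts in each run.

Fix a run and its $K_1+K_2$ charts based at $k$. Cut wherever $x_k$ enters or leaves the interval $|u|\le r$ of one of them. For each new run, keep only the charts that cover one of its members. After fitting, all these charts have the same coordinate $u$, and $\phi_k'(x_k)$ is holomorphic and bounded on $\mathbb D$.

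Put $F=p_k+\phi_k'(x_k)$ on a left chart and $F=p_k$ on a right chart. Two orbits with the same $x_k$ form an orbit on $[a,b]$ exactly when their values of $F$ agree. The derivative $F_v=\omega/\lambda$ is steady. Call $|F_v(0,0)|\ge2^{-O(P)}$ the *width* of the chart. Cut and fit so that, for every pair of a left and a right chart, the difference $g(u)$ of the two functions $F(u,0)$ is steady or negligible.

Each member of the run is covered by a left and a right chart. Let $J\le\bar J$ be their widths, and let $F,\bar F$ be the corresponding functions. At this member $|g|\le3r\bar J$, so $|g|\le\bar J/10$ on all of $\mathbb D$. Thus

$$|F(u,v)-\bar F(u,0)|<\bar J/2\qquad\text{for }|v|<1/4.$$

Solving $\bar F(u,\bar v)=F(u,v)$ extends the part $|v|<1/4$ of the narrower chart to a holomorphic family of orbits on $[a,b]$. An orbit is determined by its restriction to either block. So this extension contains *every* member of the run that the narrower chart covers, whichever chart covered that member on the other side.

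Make one extension for each chart that is the narrower one for some member. We obtain at most $K_1+K_2$ extensions, which together cover the run. Steps 2 and 3 treat each extension separately, with the subfamily it covers. All their cuts are applied to the whole run, and a member left alone in its subfamily is cut out as a run of its own.

*Step 2: steady gradients.* Write $s=x_a$ and $t=x_b$. The form $\omega$ of the extension is that of the narrower chart. The ratios $(ds\wedge dx_k)/\omega$ and $(dx_k\wedge dt)/\omega$ do not depend on the coordinates. They are quotients of steady functions on the original charts, and are positive at real points. After shrinking, and changing the sign of $v$ if necessary, the functions

$$\omega,\qquad -s_v,\qquad t_v$$

are therefore steady, positive at real points and at least $2^{-O(P)}$ in modulus.

Cut and fit so that $s_u(u,0)$ and $t_u(u,0)$ are steady or negligible. By Cauchy's estimate, $|t_u(u,v)-t_u(u,0)|=O(t_v(0))$ on $(\frac12\mathbb D)^2$. Hence $|\nabla t|=O(|\nabla t(0)|)$ there, and the same holds for $s$. After shrinking, $\nabla s$ and $\nabla t$ are steady.

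The subfamily now runs from $u=0$ to $u=r$, with $|v|\le r$. Since $t$ increases along it,

$$0<t_u(0)+2t_v(0)+0.03\,|\nabla t(0)|.$$

Thus $t_u(0)\ge-3t_v(0)$, and likewise $s_u(0)\ge-3|s_v(0)|$.

*Step 3: the form $\tau=s_ut_v-s_vt_u$.* Suppose first that $s_u(0)\ge|s_v(0)|$ and $t_u(0)\ge t_v(0)$. Both terms of $\tau$ are positive at the origin, and each is bounded everywhere by a constant times its value there. After shrinking, $\tau$ is steady, positive and at least $2^{-O(P)}$. We have a chart, and it can be based at either end.

Otherwise, by symmetry, we may assume that $|t_u(0)|\le3t_v(0)$. Replace $v$ by an increasing affine function $y$ of $t$. Then $s_y$ is steady, negative and at least $2^{-O(P)}$ in modulus. By (6), Lemma 6 applies to $G=(s-s(0))/|s_y(0)|$, with $O(P)$ in place of $P$.

On the bidisc of each resulting run, rescaled to $\mathbb D^2$, both $s_u$ and $s_y$ are steady and $s_u$ is positive. Since $t$ is affine in $y$, the form $\tau$ is a positive multiple of $s_u$. Again we have a chart with steady $\nabla s$ and $\nabla t$, which can be based at either end.

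In each final run, every extension has produced at most one chart for each end. □

### 3.5 Number of segments

We will use Markov's inequality: a polynomial $\pi$ of degree $d$ satisfies $\max_I|\pi'|\le2d^2\max_I|\pi|/|I|$ on any interval $I$.

*Proof of Proposition 3.* Identify leaf $k$ of the binary tree with the block $[k,k+1]$, and apply Lemma 7 from the leaves up. The height is $O(\log n)$, so $r$ and $P$ grow by a factor $n^{O(1)}$. We start with $r=n^{-O(1)}$ small enough. The numbers of charts per run only add up, so all parameters stay polynomial. The term $m_k$ enters at an ancestor of leaf $k$. We therefore obtain a cover of $[0,q+1]$ with $\sum_km_k\nu^{O(d_k+1)}$ runs. It remains to approximate $\tilde M$ on each run by polynomially many segments.

Take the charts based at $q+1$. On each of them $\partial_vx_0$ is steady. As in Step 1, cut and fit so that $x_0(u,0)-x_{q+1}(u)$ is steady or negligible. If the chart covers a member of the run, this difference is at most $|\partial_vx_0(0)|/10$. We can then solve $x_0(u,v)=x_{q+1}(u)$ for $v=v(u)$ on $\mathbb D$.

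For real $u$, let $W(u)$ be the cost of this orbit. It is at least $\tilde M(x_{q+1}(u))$, with equality at the covered members. By (5), $W'=\lambda(p_{q+1}-p_0)$. So $W$ extends holomorphically to $\mathbb D$ and is bounded by $2^{O(P)}$. Replace each $W$ by a Taylor polynomial of degree $d=O(P)$ with error at most $\delta$ on $|u|\le1/2$, and cut wherever two of these polynomials cross. On each run, a single polynomial $\pi$ is now within $\delta$ of $\tilde M$ at all grid points.

Use constants on the cells between runs, and on each cell of a run with at most $4d^2$ points. A longer run spans an interval $I$ with $|I|\ge4d^2\delta$. Markov's inequality for $\pi'$ shows that $|\pi'|\ge\frac12\max_I|\pi'|$ throughout some grid cell. The increment of $\pi$ over that cell is at most $\delta X^{O(1)}$, so $\max_I|\pi'|\le X^{O(1)}$. Hence $|\pi-\tilde M|\le\delta X^{O(1)}\le\theta/4$ on all of $I$.

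Finally, split $I$ into $2d^2$ equal parts and truncate $\pi$ to degree $D$ on each. By repeated use of Markov's inequality, the error is at most $\max_I|\pi|/(D+1)!\le\theta/4$. Together with (3), this proves the proposition. □

### 3.6 Complexity analysis

**Theorem 8.** *For the problem of § 2.1, a rational $2^{-L}$-optimal schedule can be computed deterministically in $(N+L)^{O(\log n)}$ bit operations.*

*Proof.* Let $\eta=\varepsilon/(3n\,32^n)$, and let $D$ be the degree bound of Theorem 2. From the leaves up, we compute piecewise polynomial functions $A_i$ with $|A_i-M_i|\le32^{n_i}\eta$. Where two segments meet, $A_i$ takes the smaller value.

Let $U$ be the function obtained from (2) for $M_i$ by substituting the $A_j$ of the children of $T_i$. Then $|U-M_i|\le32^{n_i-1}\eta$. Put $e=2\cdot32^{n_i-1}\eta$. The graph of $U$ is defined by a first-order formula over the reals with a bounded number of variables. Such formulas are decided in time polynomial in their length [2]. So we can evaluate $U$ to any precision and test polynomial inequalities on it.

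Process an interval $I$, initially $[0,H]$, as follows.

1. Evaluate $U$ within $e$ at $4D^2+1$ equally spaced points of $I$.
2. By linear programming, look for a polynomial $\pi$ of degree at most $D$ within $2e$ of these values.
3. If one is found and $|\pi-U|\le8e$ on $I$, make it a segment of $A_i$. Otherwise bisect $I$ and process both halves.

Suppose that some $\pi^*$ of degree at most $D$ is within $e$ of $U$ on $I$. Then the linear program is feasible, and $|\pi-\pi^*|\le4e$ at the sample points. Markov's inequality gives $|\pi-\pi^*|\le16e/3$ on $I$, so the test succeeds.

Consequently $I$ is bisected only if it is longer than $\eta/\Lambda^2$ and contains a breakpoint of the approximation given by Theorem 2. Thus $A_i$ has $(N+L)^{O(\log n)}$ segments. Their coefficients solve linear programs of polynomial size, so their lengths do not accumulate. The error is at most $8e+e/2\le32^{n_i}\eta$.

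We now know every $\Sigma_k$ within $e^*=32^n\eta$. Choose $C_\rho$ by minimizing the approximation of $\Sigma_\rho$. Then choose the time of each child by minimizing in (2), with the approximation of $\Sigma_i$. The true functions are Lipschitz, so each choice can be rounded to a rational of polynomial length with a total loss of at most $3e^*$. The schedule minimizes $\hat\Phi$ within $3ne^*=\varepsilon$, and Lemma 1 concludes. □

## 4 Filtering algorithm

For a cost bound $F$, let $\mathcal C_k(F)$ be the set of values of $C_k$ over all schedules with $\Phi(C)\le F$. Sourd [16] computes these sets for piecewise linear data, for use in constraint propagation and branch-and-bound.

**Theorem 9.** *For the problem of § 2.1, with $F$ part of the input, one can compute in time $(N+L)^{O(\log n)}$ a union of intervals $\mathcal D_k\supseteq\mathcal C_k(F)$ for every $k$. Every $t\in\mathcal D_k$ is the value of $C_k$ in a schedule with $\Phi^\varepsilon(C)\le F+\varepsilon$.*

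*Proof.* We may assume that $F\le2nB$, since every finite cost is at most $2nB$. Root the tree at $T_k$. Let $\mathcal D_k$ be the set on which the computed approximation of $\Sigma_k$ is at most $F+e^*$. It contains $\mathcal C_k(F)$ because $\hat\Phi\le\Phi$. On $\mathcal D_k$ we have $\Sigma_k\le F+2e^*\le F+\varepsilon$, and Lemma 1 applies. □

## 5 Lower bound

### 5.1 Emulating a periodic cost

We show that a short sequence can behave like a single task whose cost has very many periods.

A *gadget* is a chain of real variables with a cost on each variable and a convex cost, finite on a bounded interval, on each difference $x_{k+1}-x_k$. It *$\eta$-emulates* $g$ if two conditions hold. First, the largest absolute differences allowed on its links sum to at most $\eta$. Second, for every $t$, its minimum cost with last variable $t$ is within $\eta$ of $g(t)$.

Emulators can be chained. Suppose that the optimal cost of what precedes an $\eta$-emulator of $g$, as a function of the emulator's first variable, is within $e$ of an $\ell$-Lipschitz function $V$. Then the optimal total cost, as a function of its last variable, is

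$$\text{within }e+(\ell+1)\eta\text{ of }V+g.\tag{7}$$

A *wave* is a continuously differentiable, periodic, piecewise quadratic function.

**Lemma 10.** *Let $g$ be a wave with integer period $\lambda$, with $\sigma$ segments per period and $|g''|\le a$. Let $a,K,1/\eta$ be positive integers, and put $\lambda'=K\lambda$. There are two waves of period $\lambda'$ with $O(1)$ segments per period, and a convex piecewise quadratic $w$ with $O(K\sigma)$ segments, with the following property. Any $\eta'$-emulators of the two waves, linked by $w$, form an $\eta$-emulator of $g$. The number $1/\eta'$ and the second derivatives of the two waves are at most $(2a\lambda'/\eta)^{O(1)}$.*

*Proof.* Put $\mu=4a\lambda'/\eta$ and

$$G(t)=\tfrac12\operatorname{dist}(t,\lambda'\mathbb Z)^2,\qquad\Psi(t)=\tfrac12(\mu-2a)t^2+g(t),\qquad z(t)=t-\Psi'(t)/\mu.$$

Both $\Psi'$ and $z$ are increasing and piecewise linear. Define $w$ by $w(z(t))=\Psi(t)-\Psi'(t)^2/2\mu$. Differentiation gives $w'(z(t))=\Psi'(t)$. So $w$ is convex and piecewise quadratic, and

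$$\min_s\bigl(\tfrac12\mu s^2+w(t-s)\bigr)=\Psi(t),$$

with the minimum attained at $t-s=z(t)$.

Restrict $w$ to $z([-\lambda'/2,\lambda'/2])$. Since $|g'|\le a\lambda$, we have $|z|\le\eta/2$ on this interval. The restriction can only raise the minimum above, and leaves it unchanged for $|t|\le\lambda'/2$. Since $g$ has period $\lambda'$,

$$\min_s\bigl(\mu G(s)+w(t-s)\bigr)=\min_{j\in\mathbb Z}\Psi(t-j\lambda')=(\mu-2a)G(t)+g(t).\tag{8}$$

Put $\eta'=\eta/(8\mu\lambda')$. Within distance $\eta'$ of each corner of $G$, replace $G$ by a tangent concave parabola. This gives a wave $\tilde G$ with $\mu|\tilde G-G|\le\eta/8$ and $|\tilde G''|\le\lambda'/\eta'$. The two waves are $\mu\tilde G$ and $-(\mu-2a)\tilde G$.

The right side of (8) is $\mu\lambda'$-Lipschitz. By (7), the total error is at most $\eta'+\eta/8+(\mu\lambda'+1)\eta'+\eta/8\le\eta$. The allowed differences sum to at most $\eta/2+2\eta'\le\eta$. □

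Apply the lemma recursively to depth $m$, and emulate each remaining wave by a single variable carrying it as its cost. The gadget has $2^m$ variables. Its completion costs have period $K^m\lambda$, so each has $O(1)$ segments on an interval of length $O(K^m)$. At each level, the bit lengths are multiplied by at most a constant, plus $O(\log\lambda')$. If $K,\lambda,\sigma,a,1/\eta$ are $2^{O(m)}$ and the coefficients of $g$ have $O(m)$ bits, the gadget restricted to such an interval therefore has size $2^{O(m)}$.

### 5.2 Hardness

The Exponential Time Hypothesis (ETH) implies that 3-colourability of graphs with $v$ vertices cannot be decided in time $2^{o(v)}$ [12].

**Theorem 11.** *Consider sequences of tasks of duration $1$, with piecewise quadratic completion costs and convex piecewise quadratic idle costs.*

*(i) Under ETH, no algorithm computes a $2^{-L}$-optimal schedule in time $(N+L)^{o(\log n)}$.*

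*(ii) Unconditionally, $\mathcal C_n(F)$ can have $N^{\Omega(\log N)}$ connected components.*

*Proof.* (i) Take a graph with $m^2$ vertices, $m\ge2$, and split them into $m$ groups of size $m$. By Bertrand's postulate there are distinct primes $q_1,\dots,q_m$ between $3^m$ and $K=2^{m+1}3^m$. Let $Q=\prod q_i\le K^m$. An integer $x$ colours group $i$ by the last $m$ ternary digits of $x\bmod q_i$. By the Chinese remainder theorem, every colouring comes from some $x\in[0,Q]$.

For $i<j$, let $g_{ij}(x)$ be $0$ if the colouring of groups $i$ and $j$ is proper, and $1$ otherwise. Interpolate between integers by

$$g_{ij}(x+u)=(1-\chi(u))\,g_{ij}(x)+\chi(u)\,g_{ij}(x+1),$$

where $\chi(u)=2u^2$ on $[0,\frac12]$ and $\chi(u)=1-2(1-u)^2$ on $[\frac12,1]$. Each $g_{ij}$ is a 2-Lipschitz wave of period $q_iq_j$. The same $\chi$ is used for all pairs, so $\sum g_{ij}$ attains its minimum on $[0,Q]$ at an integer. This minimum is $0$ if the graph is 3-colourable, and at least $1$ otherwise.

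Build a depth-$m$ emulator of each $g_{ij}$ with $\eta=1/(40m^4)$. Join these emulators by links that force equality. By (7), the whole chain $\frac1{10}$-emulates $\sum g_{ij}$. Restrict its last variable to $[0,Q]$, and the others to $[-1,Q+1]$, which excludes no solution of finite cost.

Put $C_k=x_k+2k$ and $S_k(C)=C-1$. The idle time $1+x_{k+1}-x_k$ is nonnegative, so this is a scheduling instance, of size $N=2^{O(m)}$. Its optimum is at most $\frac1{10}$ if the graph is 3-colourable, and at least $\frac9{10}$ otherwise.

Let $C$ be $\varepsilon$-optimal. Move $C_n$ and each idle time to the values that attain the minima defining $\Phi^\varepsilon(C)$. This gives a feasible schedule and moves each task by at most $n\varepsilon$. The completion costs are $2^{O(N)}$-Lipschitz on their domains. Hence, for some $L=O(N)$, the value $\Phi^\varepsilon(C)$ is within $\frac1{10}$ of the optimum, and it decides colourability. A running time $(N+L)^{o(\log n)}$ would be $2^{o(m^2)}$, contradicting ETH.

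(ii) Take the wave that equals $0$ at even integers and $1$ at odd integers. Emulate it to depth $m$ with $K=2^m$ and $\eta=\frac1{10}$, on $[0,2^{m^2}]$. The instance has size $2^{O(m)}$. After the shift by $2n$, the set $\mathcal C_n(\frac12)$ contains every even integer of this range and no odd one. It therefore has at least $2^{m^2-1}$ components. □

## 6 Conclusion

With convex idle costs and continuous nondecreasing start functions, the timing problem for sequences and trees can be solved to $L$ bits of accuracy in quasi-polynomial time for all densely encoded piecewise polynomial data. The horizon enters the bound only through its binary length. Under ETH, the polynomial bound of the piecewise linear case does not extend even to degree two, and the logarithmic exponent cannot be avoided.

The constants in the analysis are large, and we make no claim of practical efficiency. The compression is adaptive, however, so the running time is polynomial whenever the value functions have approximations of polynomial size at the working accuracy. Deciding exact feasibility with nonlinear durations is not addressed here. Precedence graphs whose underlying graph contains cycles, as in shop problems, would require a different argument.

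## References

[1] S. Aubry and P.Y. Le Daeron, *The discrete Frenkel–Kontorova model and its extensions I*, Physica D **8** (1983), 381–422.

[2] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in real algebraic geometry*, 2nd ed., Springer, 2006.

[3] D. Bienstock and G. Muñoz, *LP formulations for polynomial optimization problems*, SIAM Journal on Optimization **28** (2018), 1121–1150.

[4] G. Binyamini and D. Novikov, *Complex cellular structures*, Annals of Mathematics **190** (2019), 145–248.

[5] Ph. Chrétienne and F. Sourd, *PERT scheduling with convex cost functions*, Theoretical Computer Science **292** (2003), 145–164.

[6] A. Del Pia and A. Khajavirad, *Treewidth and the complexity of box-constrained quadratic programs*, arXiv:2609.35595 (2026).

[7] L. Foschini, J. Hershberger, and S. Suri, *On the complexity of time-dependent shortest paths*, Algorithmica **68** (2014), 1075–1097.

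[8] M.R. Garey, R.E. Tarjan, and G.T. Wilfong, *One-processor scheduling with symmetric earliness and tardiness penalties*, Mathematics of Operations Research **13** (1988), 330–348.

[9] E.N. Gilbert and E.F. Moore, *Variable-length binary encodings*, Bell System Technical Journal **38** (1959), 933–967.

[10] N. Halman, D. Klabjan, C.-L. Li, J. Orlin, and D. Simchi-Levi, *Fully polynomial time approximation schemes for stochastic dynamic programs*, SIAM Journal on Discrete Mathematics **28** (2014), 1725–1796.

[11] H. Hashimoto, T. Ibaraki, S. Imahori, and M. Yagiura, *The vehicle routing problem with flexible time windows and traveling times*, Discrete Applied Mathematics **154** (2006), 2271–2290.

[12] R. Impagliazzo, R. Paturi, and F. Zane, *Which problems have strongly exponential complexity?*, Journal of Computer and System Sciences **63** (2001), 512–530.

[13] V. Kolmogorov, T. Pock, and M. Rolínek, *Total variation on a tree*, SIAM Journal on Imaging Sciences **9** (2016), 605–636.

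[14] R.H. Möhring, A.S. Schulz, F. Stork, and M. Uetz, *On project scheduling with irregular starting time costs*, Operations Research Letters **28** (2001), 149–154.

[15] D.D. Sleator and R.E. Tarjan, *A data structure for dynamic trees*, Journal of Computer and System Sciences **26** (1983), 362–391.

[16] F. Sourd, *Scheduling a sequence of tasks with general completion costs*, research report, LIP6, Paris.

[17] D.M. Topkis, *Minimizing a submodular function on a lattice*, Operations Research **26** (1978), 305–321.

[18] T. Vidal, T.G. Crainic, M. Gendreau, and C. Prins, *Timing problems and algorithms: Time decisions for sequences of activities*, Networks **65** (2015), 102–128.

[19] Y. Yomdin, *The geometry of critical and near-critical values of differentiable mappings*, Mathematische Annalen **264** (1983), 495–515.

[20] Y. Yomdin, *Analytic reparametrization of semi-algebraic sets*, Journal of Complexity **24** (2008), 54–76.
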